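# Logarithmically Many Trace Constraints Decide the Nonnegative Inverse Eigenvalue Problem up to a Logarithmic Factor in the Perron Root

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\Lambda$ be a self-conjugate list of $n\ge2$ complex numbers of modulus at most $\rho$. Suppose that a nonnegative matrix of order $n+1$ has row sums at most $\rho$, and that the trace of its $k$th power is within $\rho^k$ of the $k$th power sum of $\Lambda$ for $k=1,\dots,K$. We prove that $(\lambda_0,\Lambda)$ is then exactly the spectrum of a positive matrix of the same order whenever $\lambda_0\ge Cn^{1/(K+1)}\rho\log n$, where $C$ is an absolute constant. The hypothesis holds for every $\rho$ above the least admissible Perron root, and the exponent $1/(K+1)$ is optimal. Hence $\lceil\log_2n\rceil$ trace constraints determine the least Perron root within a factor $O(\log n)$, with no zeros appended. At the price of this factor, a linearized proximal algorithm need only reach low accuracy on an inclusion problem with logarithmically many nonlinear constraints. We also show that, for every $\delta>0$, approximating the least Perron root within a factor $C_\delta n^\delta$ is not NP-hard under many-one reductions unless P = NP.

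**Keywords** Nonnegative inverse eigenvalue problem · Convex inclusion problem · Perron root · Power sums · Pole placement

**Mathematics Subject Classification (2010)** Primary, 15A29, 15B48 · Secondary, 65F18, 90C26

## 1 Introduction

This paper is concerned with the nonnegative inverse eigenvalue problem (NIEP). Let $\Lambda=(\lambda_1,\dots,\lambda_n)$, $n\ge2$, be a list of complex numbers closed under conjugation, and put

$$r(\Lambda):=\max_i|\lambda_i|,\qquad p_k(\Lambda):=\sum_{i=1}^n\lambda_i^k .$$

Given $\lambda_0\ge r(\Lambda)$, the problem is to

$$\text{find a nonnegative matrix of order } n+1 \text{ with spectrum } (\lambda_0,\lambda_1,\dots,\lambda_n). \tag{1.1}$$

Guo [7] showed that (1.1) is solvable if and only if $\lambda_0\ge g(\Lambda)$, for a threshold satisfying $r(\Lambda)\le g(\Lambda)\le2(n+1)r(\Lambda)$. Deciding solvability therefore amounts to computing the *least Perron root* $g(\Lambda)$.

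On the numerical side, Zhao, Bai and Jin [18] parametrized the unknown matrix by a Schur form and applied a Riemannian Newton method. Hu, Li, Wang, Yang and Zhu [9] wrote this formulation as a convex inclusion problem $F(x)\in Q$, with about $2n^2$ nonlinear constraints. They solved it by linearized proximal algorithms with adaptive stepsizes (Algorithms ALP and GALP). These converge superlinearly once the iterates approach a solution at which a quasi-regularity or growth condition holds. An exact realization is obtained only in the limit.

On the theoretical side, the known results have the following limitations; see [10] for a survey.

- Exact criteria are available in small orders (see [16] for orders four and five), while the general problem is NP-hard [2].
- The Boyle–Handelman theorem [3] characterizes the nonzero spectra of primitive matrices by the Perron condition and the signs of the power sums. It requires zeros to be appended, and in the constructive version of Laffey [13] the bound on their number is exponential in $n$. The order cannot be ignored, as the Johnson–Loewy–London inequalities [14] show.
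- The perturbation theorems of [6,7,12] keep the order fixed. They raise the Perron root in proportion to the total displacement of the other eigenvalues, which can be of order $n\,r(\Lambda)$.

We ask how much of the spectral data really has to be matched when the order is kept fixed. For $K\ge1$ and $\rho\ge r(\Lambda)$, consider the *trace problem* of finding $A\in\mathbb R^{(n+1)\times(n+1)}$ such that

$$A\ge0,\qquad Ae\le\rho e,\qquad|\operatorname{tr}A^k-p_k(\Lambda)|\le\rho^k\quad(1\le k\le K), \tag{1.2}$$

where $e$ is the vector of ones. Let $g_K(\Lambda)$ be the infimum of those $\rho\ge r(\Lambda)$ for which (1.2) is solvable. We establish the following results, in which $C_*$ is an absolute constant.

- Every solution of (1.2) can be completed to an exact, entrywise positive solution of (1.1), provided that $\lambda_0\ge C_*n^{1/(K+1)}\rho\log n$.
- Consequently $g_K\le g\le C_*n^{1/(K+1)}(\log n)\,g_K$. No criterion based on $n$, $r(\Lambda)$ and the first $K$ power sums can improve the exponent $1/(K+1)$.
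- For $K=\lceil\log_2n\rceil$ the loss is $O(\log n)$. Up to this factor and the bound on the moduli, it does not matter how far the eigenvalues move, as long as the first $K$ power sums move little.

No regularity, spectral gap or distance from the boundary of the realizable set is assumed. See Theorems 1 and 2 and Corollary 1.

The construction ends with three classical tools: single-input pole placement [17], a companion block, and Brauer's rank-one update [4]. Companion-type matrices and power series are also used in [3,11,13]. A companion block of order $q$ can absorb a feedback of size $e^{O(q)}$. The difficulty is that only $q=O(\log^2n)$ indices can be spared, whereas the feedback is in general exponentially large in $n$, if it exists at all.

To bridge this gap, we superimpose on $A$ a family of long directed cycles whose lengths halve and whose weights increase slowly. After a random relabelling they create few short closed walks, so the low traces hardly change. Their eigenvalues lie near concentric circles, and each cycle supplies the exponential gain needed to control the one inside it. Regularizing a spectrum by a random perturbation is a familiar idea; see, e.g., [1]. To our knowledge, the nested cycles and the resulting fixed-order theorem are new.

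Section 2 describes the completion algorithm and states the main results, which are proved in section 3. Section 4 gives applications to linearized proximal algorithms and to the approximation of $g$. A proposition on separating eigenvalues is proved in the appendix.

## 2 The completion algorithm and its properties

### 2.1 Notation

For a matrix $B$, we write $\|B\|$ for its maximum absolute row sum and $\|B\|_2$ for its spectral norm. The submatrix with rows in $S$ and columns in $U$ is $B_{SU}$. We abbreviate $zI-B$ to $z-B$, and put $a_+:=\max\{a,0\}$ and $a_-:=(-a)_+$. The coordinate vectors are $e_1,e_2,\dots$. We write $p_k:=p_k(\Lambda)$ and

$$\psi(z):=\prod_{i=1}^n(z-\lambda_i).$$

The letter $C$ denotes absolute constants that may change from line to line. "For large $n$" means for all $n$ above an absolute constant.

### 2.2 Algorithm

Fix the absolute constants $M:=500$ and $t:=6M4^{M+1}$. For large $n$, put

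$$L:=\lceil\log_2n\rceil,\qquad q:=L^2,\qquad m:=n-q .$$

Let $J$ be the largest integer with $2^JL^3\le m$, and set

$$T:=(J+\tfrac12)t,\qquad \ell_j:=2^{J-j}L^3\quad(2\le j\le J),\qquad\ell_1:=m-\sum_{j\ge2}\ell_j .$$

Then $L/2\le J\le L$, and

$$2\ell_{j+1}\le\ell_j\le8\ell_{j+1},\qquad\sum_{i\ge j}\ell_i\le2\ell_j,\qquad\frac{\ell_j}{j}\ge2^{J-j}q,\qquad\frac{\ell_J}{J}\le2q. \tag{2.1}$$

Partition $\{1,\dots,m\}$ into directed cycles of lengths $\ell_1,\dots,\ell_J$, and denote the successor of $x$ by $x^+$. In cycle $j$, call the arcs numbered $1,\,1+Mj,\,1+2Mj,\dots$ *special*. There are $\lceil\ell_j/(Mj)\rceil$ of them, and deleting them leaves paths with at most $Mj$ vertices.

Let $w$ be a vector of parameters $w_a\in[0,1]$, one for each special arc $a$. Define the $m\times m$ matrix $N(w)$ by giving each arc of cycle $j$ the weight $jt$, multiplied by $w_a$ if the arc $a$ is special.

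**Algorithm TC** (trace completion). The input consists of $\Lambda$, $\lambda_0$ and a matrix $A\ge0$ of order $n+1$, scaled so that

$$r(\Lambda)\le1,\qquad\|A\|\le1,\qquad|\operatorname{tr}A^k-p_k|\le1\quad\text{for all }k\ge1. \tag{2.2}$$

Step 1. Let $A'$ be the leading $m\times m$ submatrix of $A$, and set $A_0:=A'+m^{-1}(\operatorname{tr}A-\operatorname{tr}A')I$.

Step 2. Relabel the indices of $A_0$, choose $w$, and set $Y:=A_0+N(w)$.

Step 3. Choose a real matrix $\tilde Y$ with $\|\tilde Y-Y\|_2\le1/n$ whose characteristic polynomial $\tilde\chi$ has simple roots.

Step 4. Let $P(z)=z^q+P_1z^{q-1}+\dots+P_q$ be the quotient of $\psi$ by $\tilde\chi$. Choose $b,c\in\mathbb R^m$ such that

$$\frac{\psi(z)}{\tilde\chi(z)}=P(z)+c^\top(z-\tilde Y)^{-1}b. \tag{2.3}$$

Choose $W>0$. Let $H$ be the $q\times q$ matrix with superdiagonal entries $W$, last row $H_{q,q+1-k}:=-P_kW^{1-k}$, and zeros elsewhere. Set

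$$X:=\begin{pmatrix}H&-W^{1-q}e_qc^\top\\ be_1^\top&\tilde Y\end{pmatrix}. \tag{2.4}$$

Step 5. Return the bordered matrix (3.1) below.

The choices in Steps 2–4 are specified in section 3.

### 2.3 Main results

**Theorem 1** *There is an absolute constant $C_*$ with the following property. Let $n\ge2$, $K\ge1$, $\rho>0$ and $\rho\ge r(\Lambda)$, and suppose that (1.2) has a solution. Then, for every*

$$\lambda_0\ge C_*\,n^{1/(K+1)}\rho\log n,$$

*the list $(\lambda_0,\Lambda)$ is the spectrum of an entrywise positive matrix of order $n+1$.*

**Theorem 2** *For all $n\ge2$, $K\ge1$ and self-conjugate lists $\Lambda$ of length $n$,*

$$g_K(\Lambda)\le g(\Lambda)\le C_*\,n^{1/(K+1)}(\log n)\,g_K(\Lambda). \tag{2.5}$$

*If $K<n$, there are two such lists $\Lambda,\Lambda'$, both with $r=1$ and $p_1=\dots=p_K=0$, for which*

$$g(\Lambda)=1\qquad\text{and}\qquad g(\Lambda')\ge(n/2)^{1/(K+1)}.$$

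**Corollary 1** *Let $\Lambda,\Lambda'$ be self-conjugate lists of length $n\ge2$, and let $K:=\lceil\log_2n\rceil$. Then*

$$g(\Lambda')\le2C_*\log n\,\Big(g(\Lambda)+r(\Lambda')+\max_{k\le K}|p_k(\Lambda)-p_k(\Lambda')|^{1/k}\Big).$$

*Remark 1* (a) By Theorem 2, a polylogarithmic factor requires at least of the order of $\log n/\log\log n$ power sums.

(b) We do not know whether the factor $\log n$ in (2.5) can be removed. Our value of $C_*$ is very large, so the results are asymptotic and we make no claim of practical efficiency. The realizing matrices need not be symmetric, even when $\Lambda$ is real.

## 3 Proofs of the main theorems

### 3.1 Basic facts

**Fact 1.** *Let $X$ be a real matrix of order $n$ with spectrum $\Lambda$, and let $\nu_j:=\max_i(X_{ij})_-$. If $\lambda_0>\|X\|+\sum_j\nu_j$, then $(\lambda_0,\Lambda)$ is the spectrum of a positive matrix.*

*Proof.* Put $\gamma:=\|X\|$ and $v:=(0,\nu_1,\dots,\nu_n)^\top+\varepsilon e$, with $\varepsilon>0$ chosen so that $\gamma+v^\top e=\lambda_0$. The matrix

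$$\begin{pmatrix}\gamma&0\\ \gamma e-Xe&X\end{pmatrix}+ev^\top \tag{3.1}$$

is positive. Its first summand has spectrum $(\gamma,\Lambda)$, and $e$ is an eigenvector of it for $\gamma$. Adding $ev^\top$ replaces $\gamma$ by $\gamma+v^\top e$ and leaves the other eigenvalues unchanged. This is Brauer's theorem [4], which one sees by writing the matrices in a basis starting with $e$. □

**Fact 2.** (i) *Let $f_1,f_2$ be monic polynomials of degrees $d_1,d_2$, whose roots have modulus less than $|z|$ and power sums $s_k,s_k'$, respectively. Then*

$$\Big|\log\frac{|f_1(z)|}{|z|^{d_1}}-\log\frac{|f_2(z)|}{|z|^{d_2}}\Big|\le\sum_{k\ge1}\frac{|s_k-s_k'|}{k|z|^k}.$$

(ii) *If $B\ge0$ and the principal submatrix $B'$ is obtained by deleting $d$ indices, then*

$$0\le\operatorname{tr}B^k-\operatorname{tr}B'^k\le kd\|B\|^k.$$

*Proof.* For (i), expand $\log(1-\lambda/z)$ for each root $\lambda$. For (ii), the difference is the total weight of the closed walks of length $k$ that visit a deleted index. Rotate each such walk to start there, and use $(B^k)_{xx}\le\|B\|^k$. □

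**Fact 3.** *Let $f:[0,1]^d\to\mathbb C$ be affine in each variable, and let $w^*\in\{0,1\}^d$. Then*

$$\int_{[0,1]^d}|f(w)|^{-1/2}\,dw\le4^d|f(w^*)|^{-1/2}.$$

*Proof.* By integrating one variable at a time, it suffices to treat $d=1$. By scaling and symmetry, we may assume that $f(0)=1\ge|f(1)|$. Then $|f(w)|\ge|1-\beta w|$, where $\beta:=1-\operatorname{Re}f(1)\in[0,2]$, and $\int_0^1|1-\beta w|^{-1/2}dw\le4$. □

### 3.2 Proofs for the main theorems

Until the end of the proof of Lemma 2, we assume (2.2) and that $n$ is large.

We first examine Step 1. Put $a:=(\operatorname{tr}A-\operatorname{tr}A')/m$. Then $0\le a\le(q+1)/m\le1$, so $A_0\ge0$ and $\|A_0\|\le2$. Fact 2(ii) and the binomial theorem give

$$0\le\operatorname{tr}A^k-\operatorname{tr}A'^k\le k(q+1),$$

$$0\le\operatorname{tr}A_0^k-\operatorname{tr}A'^k\le m\big((1+a)^k-1\big)\le k(q+1)2^{k-1}.$$

Hence $|\operatorname{tr}A_0^k-p_k|\le qk2^k$ for all $k$. For $k=1$ the difference is at most $1$, because $\operatorname{tr}A_0=\operatorname{tr}A$. With $\chi_0(z):=\det(z-A_0)$, Fact 2(i) yields

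$$|\psi(z)|\le|z|^q\,|\chi_0(z)|\exp\Big(\frac1{|z|}+\frac{8q}{|z|^2}\Big)\qquad(|z|\ge4). \tag{3.2}$$

Fix a real monic factor $\theta$ of $\psi$ of degree $m-1$ or $m-2$. The cofactor $\psi/\theta$ has degree $q+1$ or $q+2$, and its roots lie in the closed unit disc. Its modulus is therefore at least $(3|z|/4)^q$ for $|z|\ge4$, so

$$|\theta(z)|\le e^{2q}|\chi_0(z)|\qquad(|z|\ge4). \tag{3.3}$$

Let $N_j$ be the matrix containing only the cycles $1,\dots,j$, with all $w_a=1$. Define

$$\Delta_{j,k}:=\operatorname{tr}(A_0+N_j)^k-\operatorname{tr}A_0^k\ge0,$$

$$D_j:=\sum_{k\ge1}\frac{\Delta_{j,k}}{k\,((j+\frac12)t)^k},\qquad D_*:=\sum_{k\ge1}\frac{\Delta_{J,k}}{k\,(2T)^k},$$

with $\Delta_{0,k}:=0$ and $D_0:=0$. The first lemma shows that the cycles can be inserted without creating many short closed walks.

**Lemma 1** *The indices of $A_0$ can be relabelled so that*

$$D_*\le230\qquad\text{and}\qquad D_j\le230\cdot2^{(J-j)/2}q\quad(1\le j\le J). \tag{3.4}$$

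*Proof.* Assign the indices of $A_0$ to the *positions* $1,\dots,m$ on the cycles by a uniformly random bijection. We claim that

$$\mathbb E\,\Delta_{j,k}\le4k^2(jt+2)^k. \tag{3.5}$$

For $s\in[0,1]$, put $B_s:=A_0+sN_j$ and $\beta:=2+sjt$. Then

$$\frac{d}{ds}\operatorname{tr}B_s^k=k\operatorname{tr}(N_jB_s^{k-1})\le k\,jt\sum_x(B_s^{k-1})_{x^+x}. \tag{3.6}$$

The substochastic matrix $B_s/\beta$ defines a killed random walk. Each of its steps is either an $A_0$-step or a cycle step. Let $\pi_x$ be the probability, over both the bijection and the walk, that the walk started at $x^+$ is at $x$ after $k-1$ steps. Thus $\mathbb E(B_s^{k-1})_{x^+x}=\beta^{k-1}\pi_x$.

If $k\ge m/2$, then $\sum_x\pi_x\le2k$. Let $k<m/2$. By (2.1), at most $2k$ positions lie on cycles of length at most $k$. Let $x$ lie on a longer cycle, and let $I_x$ consist of $x$ and its $k-1$ nearest predecessors. Then $x^+\notin I_x$.

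If a position is first reached by a cycle step, then its predecessor was visited earlier. At most $k$ positions are visited in all. Tracing back from $x$, we see that a walk reaching $x$ must, at some $A_0$-step, land on a previously unvisited position of $I_x$.

Now reveal the bijection only on the visited positions. When an $A_0$-step selects a new index, the position of that index is uniformly distributed among at least $m/2$ unvisited positions. Hence $\pi_x\le k\cdot2k/m$.

In all cases, $\sum_x\pi_x\le2k+2k^2\le4k^2$. Taking expectations in (3.6) and integrating over $s$ gives (3.5).

Since $(jt+2)/((j+\frac12)t)\le1-1/(4j)$, it follows from (3.5) that $\mathbb ED_j\le64j^2\le64q$. Similarly, $\mathbb ED_*\le4\sum_kk2^{-k}=8$. Therefore

$$\mathbb E\Big(D_*+\sum_{j=1}^J\frac{D_j}{2^{(J-j)/2}q}\Big)\le8+\frac{64}{1-2^{-1/2}}\le230,$$

and some bijection satisfies (3.4). □

Fix such a labelling, and put $\chi_w(z):=\det(z-A_0-N(w))$. This function is affine in each $w_a$. The next lemma is the key estimate: it involves the exponent $q$ rather than $n$.

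**Lemma 2** *There is an absolute constant $C_1\ge1$ such that the following hold.*

(i) *For $|z|\le T$, one has $\int|\theta(z)/\chi_w(z)|^{1/2}\,dw\le e^{C_1q}$.*

(ii) *For $|z|>T$ and every $w$, one has $|\theta(z)|\le e^{C_1q}|\chi_w(z)|$.*

(iii) *For $|z|\ge2T$ and every $w$, one has $|\psi(z)|\le C_1|z|^q|\chi_w(z)|$.*

*Proof.* For every $w$, we have $\|A_0+N(w)\|<T$ and

$$0\le\operatorname{tr}(A_0+N(w))^k-\operatorname{tr}A_0^k\le\Delta_{J,k}.$$

By Fact 2(i), $|\chi_w|\ge e^{-D_J}|\chi_0|$ for $|z|>T$, and $|\chi_w|\ge e^{-D_*}|\chi_0|$ for $|z|\ge2T$. Now (ii) follows from (3.3) and (3.4). Assertion (iii) follows from (3.2) and (3.4), because $(2T)^2\ge t^2q$. We prove (i) in two cases.

*Case 1: $|z|\le t/4$.* Let $w^*$ have all entries equal to $1$. Since $\|N(w^*)^{-1}\|\le1/t$ and $\|A_0\|\le2$, every eigenvalue of $A_0+N(w^*)$ has modulus at least $t-2$. Hence

$$|\chi_{w^*}(z)|\ge(3t/4-2)^m\ge2^m(t/4+1)^m\ge2^m|\theta(z)|. \tag{3.7}$$

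There are at most $m/M+J$ special arcs. By Fact 3, the integral in (i) is at most $4^{m/M+J}2^{-m/2}\le4^J$.

*Case 2: $t/4<|z|\le T$.* Let $j\ge1$ be the least integer with $|z|\le(j+\frac12)t$. Then

$$|z|\ge jt/4,\qquad(jt/|z|)^j\le4,\qquad|z|>(j-\tfrac12)t\ \text{ if }j\ge2. \tag{3.8}$$

Let $S$ be the union of the cycles $j,\dots,J$, and let $U$ be its complement. By (2.1), $|S|\le2\ell_j$.

Fix the parameters on the cycles $1,\dots,j-1$ arbitrarily. Define $w^*$ by setting the remaining parameters to $0$ on cycle $j$ and to $1$ on the cycles $i>j$. Put

$$B:=(A_0+N(w^*))_{UU},\qquad N_S:=N(w^*)_{SS}.$$

The Schur complement formula gives

$$\chi_{w^*}(z)=\det(z-B)\,\det(z-N_S-\Sigma), \tag{3.9}$$

where

$$\Sigma:=(A_0)_{SS}+(A_0)_{SU}(z-B)^{-1}(A_0)_{US}.$$

For $j=1$, the set $U$ is empty and the terms involving it are omitted. For $j\ge2$, we have $|z|-\|B\|\ge t/2-2\ge4$. In both cases $\|\Sigma\|\le3$. We bound the factors in (3.9) from below in three steps.

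(a) *The inner cycles.* By Fact 2(ii) and nonnegativity,

$$-k|S|2^k\le\operatorname{tr}B^k-\operatorname{tr}A_0^k\le\Delta_{j-1,k}.$$

Fact 2(i) and (3.8) give

$$\log|\det(z-B)|\ge\log|\chi_0(z)|-|S|\log|z|-\frac{4|S|}{|z|}-D_{j-1}.$$

Here $4|S|/|z|\le|S|/(Mj)$. By (3.4), the arithmetic–geometric mean inequality and (2.1),

$$D_{j-1}\le\frac{2^{J-j}q}{100}+Cq\le\frac{\ell_j}{100j}+Cq.$$

Therefore

$$\log|\det(z-B)|\ge\log|\chi_0(z)|-|S|\log|z|-\frac{|S|}{Mj}-\frac{\ell_j}{100j}-Cq. \tag{3.10}$$

(b) *The gain from the outer cycles.* For $i>j$, we have $|z|/(it)\le1-1/(2i)$. By (2.1),

$$(|z|/(it))^{\ell_i}\le e^{-q/2}\le\tfrac12. \tag{3.11}$$

The block of $N_S$ belonging to cycle $j$ is nilpotent. Hence

$$|\det(z-N_S)|=|z|^{\ell_j}\prod_{i>j}\big|z^{\ell_i}-(it)^{\ell_i}\big|\ge2^{-J}|z|^{|S|}\prod_{i>j}\Big(\frac{it}{|z|}\Big)^{\ell_i}.$$

If $j<J$, the logarithm of the last product is at least $\ell_{j+1}/(2j+2)\ge\ell_j/(32j)$. If $j=J$, then $\ell_j/(32j)\le q$. In both cases,

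$$\log|\det(z-N_S)|\ge|S|\log|z|+\frac{\ell_j}{32j}-2q. \tag{3.12}$$

(c) *The coupling term.* Let $G:=(z-N_S)^{-1}$, which is block diagonal. We claim that

$$\max_{x,y}|G_{xy}|\le\frac1{6Mj},\qquad\|G\|\le\frac16. \tag{3.13}$$

On cycle $j$, the Neumann series terminates, and each row has at most $Mj$ nonzero entries. By (3.8), each entry has modulus at most $4^M/|z|\le4^{M+1}/(jt)=1/(6Mj)$.

On a cycle $i>j$, with length $\ell=\ell_i$ and cyclic permutation matrix $\Pi$, the block is

$$(z-it\Pi)^{-1}=\frac1{z^\ell-(it)^\ell}\sum_{k=0}^{\ell-1}z^{\ell-1-k}(it\Pi)^k .$$

By (3.11), its entries have modulus at most $2/(it)$. Its norm is at most $1/(it-|z|)\le2/t$. This proves (3.13).

It follows that $\|G\Sigma\|\le\frac12$ and

$$|\operatorname{tr}(G\Sigma)^k|\le\max_{x,y}|G_{xy}|\cdot|S|\cdot\|\Sigma(G\Sigma)^{k-1}\|\le\frac{|S|}{Mj}\,2^{-k}.$$

Expanding the logarithm of the determinant gives

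$$\log|\det(I-G\Sigma)|\ge-\frac{|S|}{Mj}. \tag{3.14}$$

Combining (3.9), (3.10), (3.12) and (3.14), we obtain

$$\log\Big|\frac{\chi_{w^*}(z)}{\chi_0(z)}\Big|\ge\frac{\ell_j}{32j}-\frac{\ell_j}{100j}-\frac{2|S|}{Mj}-Cq.$$

The number $d$ of special arcs in $S$ is at most $|S|/(Mj)+J$, and $\log16<3$. Moreover, $5|S|/M\le\ell_j/50$ and $\frac1{32}>\frac1{100}+\frac1{50}$. Hence

$$|\chi_{w^*}(z)|\ge16^de^{-Cq}|\chi_0(z)|.$$

Apply Fact 3 to these $d$ parameters, use (3.3), and integrate over the parameters that were held fixed. This proves (i). □

*Proof of Theorem 1.* For $k>K$, one has $|\operatorname{tr}A^k-p_k|\le(2n+1)\rho^k$. Dividing $A$ and $\Lambda$ by

$$(2n+1)^{1/(K+1)}\rho\le2n^{1/(K+1)}\rho,$$

we may therefore assume (2.2). By Fact 1, it suffices to construct a real matrix $X$ with characteristic polynomial $\psi$ and

$$\|X\|+\sum_j\max_i(X_{ij})_-\le C\log n. \tag{3.15}$$

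For bounded $n$, a real block diagonal matrix with blocks $(\lambda)$ and $\left(\begin{smallmatrix}\operatorname{Re}\lambda&\operatorname{Im}\lambda\\-\operatorname{Im}\lambda&\operatorname{Re}\lambda\end{smallmatrix}\right)$ will do. So let $n$ be large, and follow Algorithm TC with the labelling of Lemma 1. We shall use repeatedly that $e^{-q}$ decays faster than every power of $n$.

*The choice of $w$.* By Lemma 2(i) and Fubini's theorem, the inequality

$$\iint_{|z|\le T}|\theta/\chi_w|^{1/2}\le\pi T^2e^{C_1q} \tag{3.16}$$

holds for a set of $w$ of positive measure. By (3.7), $\chi_w$ is nonzero at each root of $\theta$ for almost every $w$. Fix $w$ with both properties, and write $Y:=A_0+N(w)$ and $\chi:=\chi_w$.

*The choice of $\tilde Y$.* Put

$$\tau_0:=e^{-(2C_1+2)q},\qquad\mathcal E:=\{z:|\chi(z)|\le2\tau_0|\theta(z)|\}.$$

By Lemma 2(ii), $\mathcal E$ lies in the disc $|z|\le T$. By (3.16), its area is at most $\sqrt2\pi T^2e^{-q}$.

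Proposition A in the appendix provides $\tau\in(0,\tau_0)$ and a real matrix $\tilde Y$ with $\|\tilde Y-Y\|_2\le1/n$ and characteristic polynomial $\tilde\chi=\chi-\tau\theta$. The roots $\mu_1,\dots,\mu_m$ of $\tilde\chi$ are simple, lie in $\mathcal E$, and satisfy $|\theta(\mu_i)/\tilde\chi'(\mu_i)|\le4mT/\tau_0$. Consequently,

$$\frac{\psi(z)}{\tilde\chi(z)}=P(z)+\sum_{i=1}^m\frac{\gamma_i}{z-\mu_i},\qquad|\gamma_i|=\Big|\frac{\psi(\mu_i)}{\tilde\chi'(\mu_i)}\Big|\le\frac{4mT(T+1)^{q+2}}{\tau_0}. \tag{3.17}$$

*The choice of $b$, $c$ and $W$.* Let $y_i^\top\tilde Y=\mu_iy_i^\top$ with $\|y_i\|_\infty=1$. Choose real vectors for real eigenvalues and conjugate vectors for conjugate eigenvalues.

If $b$ is uniformly distributed in $[-1,1]^m$, then $|y_i^\top b|<1/(2m)$ has probability at most $1/(2m)$. To see this, condition on all coordinates except one at which $y_i$ has modulus $1$. Hence some $b\in[-1,1]^m$ satisfies $|y_i^\top b|\ge1/(2m)$ for all $i$. The vector

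$$c:=\sum_{i=1}^m\frac{\gamma_i}{y_i^\top b}\,y_i$$

is real and satisfies (2.3). Put $W:=2Te^{2C_1+3}$. By (3.17),

$$W^{-q}\|c\|_1\le2m^2W^{-q}\sum_i|\gamma_i|\le8m^4T(T+1)^2e^{-q}\le1. \tag{3.18}$$

The circle $|z|=W/2\ge2T$ lies outside $\mathcal E$, so $|\tilde\chi|\ge|\chi|/2$ on it. By Lemma 2(iii), $|\psi/(z^q\tilde\chi)|\le2C_1$ there. For $k\le q$, the number $P_k$ is the coefficient of $z^{-k}$ in the expansion of this function at infinity. Cauchy's estimate gives $|P_k|\le2C_1(W/2)^k$, whence

$$\sum_{k=1}^q|P_k|W^{1-k}\le2C_1W. \tag{3.19}$$

*The matrix $X$.* We have $\det(z-H)=P(z)$ and $e_1^\top(z-H)^{-1}e_q=W^{q-1}/P(z)$. Write $\varphi(z):=c^\top(z-\tilde Y)^{-1}b$. Taking a Schur complement in (2.4) and using (2.3), we get

$$\det(z-X)=\tilde\chi\,\det\big(z-H+W^{1-q}\varphi\,e_qe_1^\top\big)=\tilde\chi\,(P+\varphi)=\psi .$$

By (3.18) and (3.19), row $q$ of $X$ has absolute sum at most $(2C_1+1)W$. Every other row has absolute sum at most $W$.

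Negative entries of $X$ can occur only in three places:

- in row $q$;
- in the column containing $b$, where they are at least $-1$;
- in $\tilde Y$, where they are at least $-1/n$, because $Y\ge0$.

Thus the left side of (3.15) is at most $2(2C_1+1)W+2$. Since $W\le C\log n$, the proof is complete. □

*Proof of Theorem 2.* Let $A\ge0$ have spectrum $(\lambda_0,\Lambda)$ with $\lambda_0\ge r(\Lambda)$, and let $\rho>\lambda_0$. The vector $u:=(\rho-A)^{-1}e$ is positive and satisfies $Au<\rho u$. Replacing $A$ by $\operatorname{diag}(u)^{-1}A\operatorname{diag}(u)$, we obtain

$$A\ge0,\qquad Ae<\rho e,\qquad\operatorname{tr}A^k-p_k=\lambda_0^k\quad(k\ge1). \tag{3.20}$$

Hence $g_K\le g$. The other inequality in (2.5) follows from Theorem 1.

Now let $K<n$, and let $\Lambda$ consist of the $n$th roots of unity. The direct sum of $(1)$ and a cyclic permutation matrix shows that $g(\Lambda)=1$.

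Let $\Lambda'$ consist of $\lfloor n/(K+1)\rfloor$ copies of the roots of $z^{K+1}+1$, completed by zeros. Both lists have $r=1$ and $p_1=\dots=p_K=0$, while $p_{K+1}(\Lambda')\le-n/2$. Nonnegativity of the $(K+1)$st trace forces $g(\Lambda')^{K+1}\ge n/2$. □

*Proof of Corollary 1.* Let $\rho$ exceed the quantity in parentheses, and let $A$ satisfy (3.20) for $\Lambda$ with $\lambda_0=g(\Lambda)$. Then $A$ solves (1.2) for $\Lambda'$. Apply Theorem 1, noting that $n^{1/(K+1)}\le2$. □

## 4 Applications

### 4.1 Problem I: Stopping a linearized proximal algorithm

Scale $\Lambda$ so that the trial value is $\rho=1\ge r(\Lambda)$. Problem (1.2) is then the convex inclusion problem $F_K(B)\in Q$, where

$$F_K(B):=\big(B,\ Be,\ (\operatorname{tr}B^k-p_k)_{k\le K}\big),$$

$$Q:=\mathbb R_+^{(n+1)\times(n+1)}\times(-\infty,1]^{n+1}\times[-1,1]^K.$$

Algorithms ALP and GALP of [9] apply with the outer function $\frac1p\mathrm d^p(\cdot,Q)$, where $\mathrm d$ is the Euclidean distance. At most $K$ components of $F_K$ are nonlinear.

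**Proposition 1** (i) *If $g(\Lambda)<1$, there is $\bar B$ with $F_K(\bar B)\in\operatorname{int}Q$. In particular, $\bar B$ is a regular point of the inclusion in the sense of Burke and Ferris [5].*

(ii) *If $r(\Lambda)\le1$ and $\mathrm d(F_K(B),Q)\le1/(n+1)$, then the entrywise positive part of $B$ solves (1.2) with $\rho=4$. Hence it can be completed to an exact solution of (1.1) for every $\lambda_0\ge4C_*n^{1/(K+1)}\log n$.*

*Proof.* (i) Take $A$ as in (3.20) with $\lambda_0<\rho=1$, and add a small positive number to every entry. At an interior point, the negative polar of $Q-F_K(\bar B)$ is $\{0\}$, which gives regularity.

(ii) Write $B=A-E$ with $A:=B_+$ and $E:=B_-$. The Frobenius norm of $E$ is at most $1/(n+1)$. Hence the entries of $E$ sum to at most $1$, and $\|E\|\le(n+1)^{-1/2}$. It follows that $\|A\|\le2$ and $\|B\|\le3$.

Telescoping gives $|\operatorname{tr}A^k-\operatorname{tr}B^k|\le k3^{k-1}$. Therefore $|\operatorname{tr}A^k-p_k|\le2+k3^{k-1}\le4^k$ for $k\le K$, and Theorem 1 applies. □

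Thus a run may be stopped at residual $1/(n+1)$. Neither convergence of the iterates nor a regularity condition at a limit point is needed for the exact completion. The map $F_K$ is still nonlinear, and we do not claim that an algorithm reaches this residual from every initial point.

### 4.2 Problem II: Approximating the least Perron root

For $K=2$, the trace problem can be solved by hand up to a factor $2$. This gives a closed formula for $g$ within a factor $O(n^{1/3}\log n)$, compared with the factor $O(n)$ in [7].

**Corollary 2** *Let*

$$\beta:=\max\Big\{r(\Lambda),\ -p_1,\ \Big(\frac{(p_1)_+^2}{n+1}-p_2\Big)_+^{1/2}\Big\}.$$

*Then $\beta\le g(\Lambda)\le2C_*\beta\,n^{1/3}\log n$.*

*Proof.* A nonnegative matrix of order $n+1$ satisfies $\operatorname{tr}A\ge0$ and $(n+1)\operatorname{tr}A^2\ge(\operatorname{tr}A)^2$. This gives the lower bound.

For the upper bound, let $\Pi$ be the adjacency matrix of a maximum matching on $n+1$ points, so that $\operatorname{tr}\Pi^2\ge n$. Define $a,b\ge0$ by

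$$a:=\frac{(p_1)_+}{n+1},\qquad b^2\operatorname{tr}\Pi^2:=\big(p_2-(n+1)a^2\big)_+ .$$

Then $a,b\le r(\Lambda)$, and $aI+b\Pi$ solves (1.2) with $K=2$ and $\rho=2\beta$. Apply Theorem 2. □

For general $K$, let the input be a monic polynomial $\psi\in\mathbb Q[z]$ of degree $n\ge2$, with root list $\Lambda$. Let $\mathrm{GAP}_K$ be the problem of distinguishing

$$g(\Lambda)\le1\qquad\text{from}\qquad g(\Lambda)>3C_*n^{1/(K+1)}\log n.$$

A set of strings is *sparse* if it has polynomially many members of each length. Mahaney's theorem [15] states that P = NP if an NP-complete language has a polynomial-time many-one reduction to a sparse set.

**Theorem 3** (i) *For fixed $K$, the problem $\mathrm{GAP}_K$ has a polynomial-time many-one reduction to a sparse set. Hence it has polynomial-size circuits, and it is not NP-hard under such reductions unless* P = NP.

(ii) *For $K=\lceil\log_2n\rceil$, where the gap is $O(\log n)$, the problem can be solved with advice of length $n^{O(\log n)}$ depending only on $n$, in time polynomial in the lengths of the input and the advice.*

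*Proof.* Compute $p_k$ for $k\le\max\{n^2,K\}$ by Newton's identities, and reject if some $|p_k|>n$. No list with $g\le1$ is rejected.

A list that passes this test has $r\le2$. Indeed, by Newton's identities and induction, the $k$th elementary symmetric function of $\lambda_1^n,\dots,\lambda_n^n$ has modulus at most $n^k$. Hence $r^n\le2n$.

Map a list that passes to the string $(1^n,\lfloor p_1\rfloor,\dots,\lfloor p_K\rfloor)$. Let $\mathcal T$ be the set of images of lists with $g\le1$. It has at most $(2n+1)^K$ members for each $n$. Rejected inputs are mapped to a fixed string outside $\mathcal T$.

Suppose that $\Lambda'$ passes the test and has the same image as a list $\Lambda$ with $g(\Lambda)\le1$. Take $A$ as in (3.20) for $\Lambda$, with $\lambda_0\le1$ and $\rho=3$. Then $|\operatorname{tr}A^k-p_k(\Lambda')|\le2$ for $k\le K$. By Theorem 1,

$$g(\Lambda')\le3C_*n^{1/(K+1)}\log n.$$

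Membership in $\mathcal T$ therefore decides $\mathrm{GAP}_K$. Both assertions follow, with the members of $\mathcal T$ of the given degree serving as advice. □

Taking $K>1/\delta$ gives the statement on the factor $C_\delta n^\delta$ made in the abstract. This contrasts with the NP-hardness of the exact problem [2]. The theorem is nonuniform: it does not provide an efficient method for computing the advice.

## Appendix

The proof of the following proposition uses the classical length–area principle; see [8].

**Proposition A.** *Let $Y$ be a real $m\times m$ matrix with characteristic polynomial $\chi$. Let $\theta$ be a nonzero real polynomial of degree less than $m$, coprime to $\chi$. Let $\tau_0>0$, and suppose that*

$$\mathcal E:=\{z:|\chi(z)|\le2\tau_0|\theta(z)|\}$$

*lies in the disc $|z|\le T$ and has area at most $\alpha$. Then there are $\tau\in(0,\tau_0)$ and a real matrix $\tilde Y$ with characteristic polynomial $\tilde\chi=\chi-\tau\theta$ such that*

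(i) *the roots $\mu_i$ of $\tilde\chi$ are simple, lie in $\mathcal E$, and satisfy $|\theta(\mu_i)/\tilde\chi'(\mu_i)|\le4mT/\tau_0$;*

(ii) $\|\tilde Y-Y\|_2\le3T^{1/2}(3m\alpha)^{1/4}$.

*Proof.* The rational map $R:=\chi/\theta$ has degree $m$ and at most $2m-2$ critical values. Hence some $\tau\in(0,\tau_0)$ is at distance at least $\tau_0/(4m)$ from all of them.

On the open disc of that radius about $\tau$, the map $R$ has $m$ holomorphic inverse branches, all with values in $\mathcal E$. Cauchy's estimate gives $|1/R'(\mu_i)|\le4mT/\tau_0$. Since $R'(\mu_i)=\tilde\chi'(\mu_i)/\theta(\mu_i)$, this proves (i).

Let $d$ be the largest diameter of a component of $\Omega:=\{|R|<\tau_0\}$. For all but finitely many $s\in(\tau_0,2\tau_0)$, the level set $\Gamma_s:=\{|R|=s\}$ contains a Jordan curve surrounding that component. Its length is therefore at least $2d$. Also, $\int_{\Gamma_s}|R'|\,|dz|=2\pi ms$. By the Cauchy–Schwarz inequality,

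$$4d^2\le2\pi ms\int_{\Gamma_s}\frac{|dz|}{|R'|}.$$

Divide by $s$ and integrate over $(\tau_0,2\tau_0)$. The coarea formula gives $4d^2\log2\le2\pi m\alpha$, so $d^2\le3m\alpha$.

For $0\le\tau'\le\tau$, the roots of $\chi-\tau'\theta$ move continuously within $\Omega$. Thus each component of $\Omega$ contains equally many roots of $\chi$ and of $\tilde\chi$.

Conjugation permutes the components. A component that is not self-conjugate contains no real point, and we pair its roots with their conjugates. In a self-conjugate component, we group the roots of each polynomial into real quadratic factors and at most one real linear factor. This gives factorizations $\chi=\prod f_i$ and $\tilde\chi=\prod\tilde f_i$ into real monic factors. Here $\deg f_i=\deg\tilde f_i\le2$, and the roots of $f_i$ and $\tilde f_i$ can be matched within distance $d$.

By the real Schur decomposition, $Y$ is orthogonally similar to a block upper triangular matrix whose diagonal blocks have the characteristic polynomials $f_i$. We modify these blocks only. A $1\times1$ block changes by at most $d$.

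Write a $2\times2$ block as

$$aI+\begin{pmatrix}x&y+u\\y-u&-x\end{pmatrix}.$$

Its eigenvalues are $a\pm\sqrt{x^2+y^2-u^2}$. To obtain $\tilde f_i$, we must change $a$ by at most $d$, and $x^2+y^2-u^2$ by at most $2dT$. The latter change is achieved by increasing either $|x|$ or $|u|$ by at most $\sqrt{2dT}$.

Since $d\le2T$, each block changes by at most $d+\sqrt{2dT}\le3\sqrt{dT}$ in the spectral norm. This proves (ii). □

## References

1. J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. *Found. Comput. Math.*, 23:1959–2047, 2023.
2. A. Borobia and R. Canogar. The real nonnegative inverse eigenvalue problem is NP-hard. *Linear Algebra Appl.*, 522:127–139, 2017.
3. M. Boyle and D. Handelman. The spectra of nonnegative matrices via symbolic dynamics. *Ann. of Math.*, 133:249–316, 1991.
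4. A. Brauer. Limits for the characteristic roots of a matrix. IV. Applications to stochastic matrices. *Duke Math. J.*, 19:75–91, 1952.
5. J. V. Burke and M. C. Ferris. A Gauss-Newton method for convex composite optimization. *Math. Program.*, 71:179–194, 1995.
6. S. Guo and W. Guo. Perturbing non-real eigenvalues of non-negative real matrices. *Linear Algebra Appl.*, 426:199–203, 2007.
7. W. Guo. Eigenvalues of nonnegative matrices. *Linear Algebra Appl.*, 266:261–270, 1997.
8. W. K. Hayman. *Multivalent Functions*, second edition. Cambridge University Press, Cambridge, 1994.
9. Y. Hu, C. Li, J. Wang, X. Yang, and L. Zhu. Linearized proximal algorithms with adaptive stepsizes for convex composite optimization with applications. *Appl. Math. Optim.*, 87, 2023.
10. C. R. Johnson, C. Marijuán, P. Paparella, and M. Pisonero. The NIEP. arXiv:1703.10992, 2017.
11. K. H. Kim, N. S. Ormes, and F. W. Roush. The spectra of nonnegative integer matrices via formal power series. *J. Amer. Math. Soc.*, 13:773–806, 2000.
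12. T. J. Laffey. Perturbing non-real eigenvalues of nonnegative real matrices. *Electron. J. Linear Algebra*, 12:73–76, 2005.
13. T. J. Laffey. A constructive version of the Boyle-Handelman theorem on the spectra of nonnegative matrices. *Linear Algebra Appl.*, 436:1701–1709, 2012.
14. R. Loewy and D. London. A note on an inverse problem for nonnegative matrices. *Linear Multilinear Algebra*, 6:83–90, 1978.
15. S. R. Mahaney. Sparse complete sets for NP: Solution of a conjecture of Berman and Hartmanis. *J. Comput. System Sci.*, 25:130–143, 1982.
16. B. Verbeken and V. Ginis. The nonnegative inverse eigenvalue problem in orders four and five: A constructive criterion and regions for eigenvalues ordered by modulus. arXiv:2612.06145, 2026.
17. W. M. Wonham. On pole assignment in multi-input controllable linear systems. *IEEE Trans. Automat. Control*, 12:660–665, 1967.
18. Z. Zhao, Z. J. Bai, and X. Q. Jin. A Riemannian inexact Newton-CG method for constructing a nonnegative matrix with prescribed realizable spectrum. *Numer. Math.*, 140:827–855, 2018.
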